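\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Zc}{\mathcal Z}

\begin{document}

\title{Which Small-Sample Guarantees for Domain Generalization Hold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization is a standard response to scarce data, and one would like guarantees for it when the data come from several domains. \citet{zheng} states stability, learning, and generalization bounds for Structural Risk Minimization (SRM) in this setting. That theorem has no proof at full strength, because it is false: two domains with two observations each give a counterexample. We give short proofs of what remains true. Under the stated assumptions, the stability bound holds, and the other two bounds hold after their sampling term is multiplied by the number of source domains. This factor is optimal. The stated assumptions also force the loss to be independent of the hypothesis, and all three bounds fail when they are relaxed to admit ordinary losses. For such losses we prove corrected bounds, with explicit constants, by a short exponential moment argument.
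\end{abstract}

\section{Introduction}

In domain generalization (DG), a model is fitted on several source distributions and evaluated on target distributions that supplied no training data \citep{muandet}. When the sources provide few observations, it is natural to add a norm penalty to the empirical risk. Following \citet{zheng}, we call this Structural Risk Minimization (SRM). The main theorem of that paper concerns SRM in a reproducing kernel Hilbert space (RKHS), with $E$ domains of $N$ observations each. When a certain stability constant vanishes, it bounds the gap between expected and empirical risk by a quantity of order $(EN)^{-3/2}$.

Does this theorem have a simpler proof? An average of $EN$ independent losses usually fluctuates on the scale $(EN)^{-1/2}$, even when the hypothesis is fixed in advance. This observation leads to counterexamples. We therefore cannot prove the theorem at full strength, and we determine which parts can be kept.

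We first settle the statement under its own assumptions. Theorem~\ref{thm:literal} proves its stability bound, proves the whole statement for $E=1$, and proves the other bounds in general with an extra factor $E$. Theorem~\ref{thm:false} shows that no smaller factor suffices. We then turn to losses that actually depend on the hypothesis. Theorem~\ref{thm:false2} refutes all three bounds there, and Theorem~\ref{thm:main} replaces them. The order of the replacement learning bound is known from the theory of stable algorithms. Our contributions are the counterexamples and a short, direct proof of the corrected statement.

\section{Theoretical Results}

\subsection{Preliminaries}

Let $\mathcal X,\mathcal Y\subset\mathbb R$ and $\Zc=\mathcal X\times\mathcal Y$. The source set $D$ consists of $n=EN$ independent pairs $z_j=(x_j,y_j)$. They form $E$ blocks of size $N$, and the pairs of block $i$ have law $P_i$. The target laws are $Q_1,\dots,Q_{E_t}$. \citet{zheng} requires the source laws to differ from one another and from the target laws. Our counterexamples respect this requirement, and our upper bounds do not need it. As in that paper, all maps are assumed measurable.

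Let $\Hc\ne\{0\}$ be a real RKHS on $\mathcal X$ with kernel $k$ and norm $\|\cdot\|$. We assume $k(x,x)\le\kappa^2$ with $0<\kappa<\infty$, so that $|h(x)|=|\langle h,k(x,\cdot)\rangle|\le\kappa\|h\|$. The loss is $\ell(h,(x,y))=c(h(x),y)$. It is always assumed \emph{$\sigma$-admissible} for some $\sigma>0$: the cost $c$ is convex in the prediction, and
\[
|\ell(h,(x,y))-\ell(h',(x,y))|\le\sigma|h(x)-h'(x)|.
\]
The empirical, source, and target risks are
\[
\hat R(h)=\hat R(h,D)=\frac1n\sum_{j=1}^n\ell(h,z_j),\quad
R(h)=\frac1E\sum_{i=1}^E\Ex_{P_i}\ell(h,\cdot),\quad
R_T(h)=\frac1{E_t}\sum_{t=1}^{E_t}\Ex_{Q_t}\ell(h,\cdot).
\]
Put $\epsilon_S=R-\hat R$ and $\epsilon_T=R_T-\hat R$. For $\lambda>0$, the SRM solution and its population counterpart are
\[
\hat h=\arg\min_{h\in\Hc}\{\hat R(h)+\lambda\|h\|^2\},\qquad
h_\lambda=\arg\min_{h\in\Hc}\{R(h)+\lambda\|h\|^2\}.
\]
In all our results $\ell(0,\cdot)$ is bounded, so the risks are finite. Both minimizers then exist and are unique by Lemma~\ref{lem:growth}. For $\delta\in(0,1)$ and a loss bound $M$, we abbreviate
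\[
\gamma=\frac{2\sigma^2\kappa^2}{\lambda n},\qquad
r=\sqrt{\frac{\ln(1/\delta)}{2n}},\qquad
C=\frac{2\sqrt2M}{EE_t},\qquad
\rho=\sum_{t,i}\sqrt{JS(Q_t\|P_i)},
\]
where $JS$ is the Jensen--Shannon divergence with natural logarithms.

\subsection{Stability and Bounds}

We start from the notion of stability used by \citet{zheng}.

\begin{definition}[Error Stability]
For $h\in\Hc$, let $\beta(h)$ be the supremum of $|\hat R(h,D)-\hat R(h,D^v)|$ over all data sets $D$ and all $D^v$ obtained by replacing one block of $D$. Let $\beta^*=\inf_{h\ne0}\beta(h)$.
\end{definition}

\noindent\textbf{Remarks}. (a) The original definition of $\beta^*$ leaves the quantifier over $(D,D^v)$ implicit. Minimizing over $h$ after fixing the pair can only lower $\beta^*$, so our counterexamples cover that reading as well. (b) In both counterexamples the infimum is attained at a non-zero hypothesis.

\medskip
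Write $\omega(h)=\sup_z\ell(h,z)-\inf_z\ell(h,z)$. Replacing a block changes $N$ of the $EN$ summands of $\hat R$, each by at most $\omega(h)$. Blocks made of one repeated point come arbitrarily close to this bound. Hence
\begin{equation}\label{eq:osc}
\beta(h)=\omega(h)/E.
\end{equation}
Hoeffding's lemma \citep{hoeffding} states that a centered random variable $V$ with values in an interval of length $w$ satisfies $\Ex e^{sV}\le e^{s^2w^2/8}$ for all real $s$. For a hypothesis $h$ that does not depend on $D$, independence therefore gives
\begin{equation}\label{eq:hoeffding}
\Ex e^{s\epsilon_S(h)}\le e^{s^2\omega(h)^2/(8n)},
\qquad\text{and so}\qquad
\mathbb P[\epsilon_S(h)>\omega(h)\,r]\le\delta .
\end{equation}
The second inequality is Markov's inequality, optimized over $s$.

The main theorem of \citet{zheng}, the last one in Section~2.2 there, assumes in addition that $0\le\ell\le M$ on $\Hc\times\Zc$. It asserts that
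\begin{align}
\beta(\hat h)&\le\gamma+\beta^*,\label{eq:S}\\
\epsilon_S(\hat h)&\le(\gamma+\beta^*)\,r,\label{eq:L}\\
\epsilon_T(\hat h)&\le(\gamma+\beta^*)\,r+C\rho,\label{eq:G}
\end{align}
the last two with probability at least $1-\delta$. Its true part takes a few lines.

\begin{theorem}[Bounds under the Stated Assumptions]\label{thm:literal}
Assume $0\le\ell\le M$ on $\Hc\times\Zc$. Then $\hat h=0$ and $\beta(\hat h)=\beta^*$. With probability at least $1-\delta$,
\[
\epsilon_S(\hat h)\le E\beta^*r
\qquad\text{and}\qquad
\epsilon_T(\hat h)\le E\beta^*r+\tfrac12C\rho .
\]
In particular, \eqref{eq:S} always holds, and \eqref{eq:L} and \eqref{eq:G} hold when $E=1$.
\end{theorem}

\begin{proof}
For fixed $h$ and $z$, the function $t\mapsto\ell(th,z)$ is convex and bounded on $\mathbb R$, so it is constant. Thus $\ell(h,z)=\ell(0,z)$ for all $h$ and $z$. It follows that $\hat h=0$ and that $\beta(h)=\beta^*$ for every $h$. Now apply \eqref{eq:osc} and \eqref{eq:hoeffding} to $h=0$, and use Lemma~\ref{lem:shift} for the target risk.
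\end{proof}

\noindent\textbf{Remarks}. (a) Under these assumptions SRM ignores the data. (b) We read ``convex cost'' as convexity in the prediction. This is the definition of \citet{be}, and it is the sense in which the hinge loss, an example in \citet{zheng}, is convex. If one instead requires $\mathcal Y=\mathbb R$ and joint convexity of $c$ on $\mathbb R^2$, boundedness makes $c$ a constant. Then \eqref{eq:S}--\eqref{eq:G} hold, but only because their left sides are all zero.

\medskip
The factor $E$ cannot be reduced. The case $a=1$ of the next result disproves the original theorem for every $E\ge2$.

\begin{theorem}[Counterexample]\label{thm:false}
Let $E\ge2$ and $0<a<E$. There is a $\delta\in(0,1)$ such that, for every sufficiently large $N$, some problem satisfying the assumptions of Theorem~\ref{thm:literal} has
\[
\mathbb P\bigl[\epsilon_S(\hat h)=\epsilon_T(\hat h)>a(\gamma+\beta^*)\,r+C\rho\bigr]>\delta .
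\]
For $a=1$, this already happens with $E=N=2$ and $\delta=1/20$.
\end{theorem}

\begin{proof}
Take $\mathcal X=\mathcal Y=\mathbb R$ and $k\equiv1$, so that $\Hc$ consists of the constant functions. Let $c(t,y)=\mathbf 1\{y>0\}$, $\sigma=\kappa=M=1$, $\lambda=2$, and $E_t=1$. In every domain, let $y$ be uniform on $\{0,1\}$ and let $x$ be an independent Bernoulli variable. Choose the $E+1$ Bernoulli parameters distinct, but so close to $1/2$ that $C\rho\le1/(10n)$. This is possible because $JS$ is continuous in these parameters and vanishes when they agree.

Here $\gamma=1/n$, and $\beta^*=1/E$ by \eqref{eq:osc}. If $\bar y$ is the mean of the $n$ labels, then
\[
\epsilon_S(\hat h)=\epsilon_T(\hat h)=\tfrac12-\bar y .
\]
For $E=N=2$, all labels vanish with probability $1/16>1/20$. Both gaps then equal $1/2$, whereas
\[
(\gamma+\beta^*)\,r+C\rho\le\tfrac34\sqrt{(\ln20)/8}+\tfrac1{40}<0.49 .
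\]

In general, the central limit theorem shows that $2\sqrt n(\frac12-\bar y)$ converges in law to a standard normal variable $g$. So, as $N\to\infty$, the probability in the statement tends to $\mathbb P[g>(a/E)\sqrt{2\ln(1/\delta)}]$. Since $\ln\mathbb P[g>t]\sim-t^2/2$ as $t\to\infty$, this limit is $\delta^{(a/E)^2+o(1)}$ as $\delta\to0$. It exceeds $\delta$ when $\delta$ is small.
\end{proof}

To admit losses that depend on the hypothesis, one should bound $\ell$ only where SRM can go. By Lemma~\ref{lem:growth}, both $\hat h$ and $h_\lambda$ have norm at most $\sigma\kappa/(2\lambda)$. We therefore consider the weaker assumption
\begin{equation}\label{eq:local}
0\le\ell(h,z)\le M\qquad\text{for all }z\in\Zc\text{ and all }\|h\|\le\sigma\kappa/(2\lambda).
\end{equation}
This change does not save the original bounds.

\begin{theorem}\label{thm:false2}
For every $E\ge1$ there are problems, indexed by $N$, that satisfy \eqref{eq:local}, have $\beta^*=0$, and behave as follows. Inequality~\eqref{eq:S} fails almost surely when $N\ge5$. For every fixed $\delta$, inequalities \eqref{eq:L} and \eqref{eq:G} fail with probability tending to $1/2$ as $N\to\infty$.
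\end{theorem}

\begin{proof}
Keep the kernel and the form of the distributions from the previous proof, again with $C\rho\le1/(10n)$. Take $\mathcal Y=[0,1]$, $c(t,y)=\max\{y-t,0\}$, $\sigma=\kappa=\lambda=1$, and $M=2$. Then $\gamma=2/n$. The hypothesis $h\equiv1$ has zero loss everywhere, so $\beta^*=0$.

The labels lie in $\{0,1\}$. Hence the objective at the constant $t$ is at least $\bar y(1-t)+t^2$, with equality for $t\in[0,1]$. This gives $\hat h=\bar y/2\le1/2$, and so
\[
\beta(\hat h)=\frac{1-\hat h}{E}\ge\frac1{2E},\qquad
\epsilon_S(\hat h)=\epsilon_T(\hat h)=(1-\hat h)\bigl(\tfrac12-\bar y\bigr).
\]
The first quantity exceeds $\gamma=2/(EN)$ when $N\ge5$. The right sides of \eqref{eq:L} and \eqref{eq:G} are positive and $O(1/n)$, while $\frac12\le1-\hat h\le1$. The central limit theorem gives the last assertion.
\end{proof}

\noindent\textbf{Remarks}. (a) In this example $c$ is jointly convex and is bounded on $\mathcal Y\times\mathcal Y$, and $\hat h$ takes its value in $\mathcal Y$. Restricting the predictions to $\mathcal Y$ therefore does not help. (b) The same argument excludes any learning bound of order $o(n^{-1/2})$ for fixed $\delta<1/2$, even though $\beta^*=0$.

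\medskip
The hypothesis that attains $\beta^*$ need not be close to $\hat h$. We compare $\hat h$ with $h_\lambda$ instead, and obtain the corrected theorem.

\begin{theorem}[Corrected Bounds]\label{thm:main}
Assume \eqref{eq:local}. Then
\begin{equation}\label{eq:S2}
\max\{\beta(\hat h),\beta(h_\lambda)\}\le\min\Bigl\{\frac ME,\ \beta(0)+\frac{\sigma^2\kappa^2}{\lambda E}\Bigr\}.
\end{equation}
With probability at least $1-\delta$, both of the following hold:
\begin{align}
\epsilon_S(\hat h)&\le E\beta(h_\lambda)\,r+\gamma\bigl(4\ln(1/\delta)+2\bigr),\label{eq:L2}\\
\epsilon_T(\hat h)&\le E\beta(h_\lambda)\,r+\gamma\bigl(4\ln(1/\delta)+2\bigr)+\tfrac12C\rho.\label{eq:G2}
\end{align}
\end{theorem}

\begin{proof}
If $\|h\|\le\sigma\kappa/(2\lambda)$, then $\omega(h)\le M$ and $\omega(h)\le\omega(0)+2\sigma\kappa\|h\|\le\omega(0)+\sigma^2\kappa^2/\lambda$. By \eqref{eq:osc} and Lemma~\ref{lem:growth}, this gives \eqref{eq:S2}. By Lemma~\ref{lem:shift}, \eqref{eq:L2} implies \eqref{eq:G2}. It remains to prove \eqref{eq:L2}.

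\smallskip
\emph{Comparison with $h_\lambda$.} For $u\in\Hc$, set
\[
f_u(z)=\ell(h_\lambda+u,z)-\ell(h_\lambda,z),\qquad
G(u)=\frac1n\sum_{j=1}^n\bigl(\Ex f_u(z_j)-f_u(z_j)\bigr).
\]
Let $\hat u=\hat h-h_\lambda$, $U=\epsilon_S(h_\lambda)$, and $W=G(\hat u)$, so that $\epsilon_S(\hat h)=U+W$. Add the growth inequalities of Lemma~\ref{lem:growth} for the two objectives. The penalties cancel, leaving
\[
W=R(\hat h)-R(h_\lambda)+\hat R(h_\lambda)-\hat R(\hat h)\ge2\lambda\|\hat u\|^2 .
\]
Consequently,
\begin{equation}\label{eq:offset}
W\le2W-2\lambda\|\hat u\|^2\le\sup_{u\in\Hc}\bigl\{2G(u)-2\lambda\|u\|^2\bigr\}.
\end{equation}

\emph{An exponential moment.} Let $(z_j')$ be an independent copy of the sample, and let $(\xi_j)$ be independent uniform signs, independent of both samples. Put $s=1/(4\gamma)$ and $V=\sum_j\xi_jk(x_j,\cdot)$. Then
\begin{align*}
\Ex e^{sW}
&\le\Ex\exp\Bigl(s\sup_u\Bigl\{\frac2n\sum_j\xi_j\bigl(f_u(z_j')-f_u(z_j)\bigr)-2\lambda\|u\|^2\Bigr\}\Bigr)\\
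&\le\Ex\exp\Bigl(s\sup_u\Bigl\{\frac4n\sum_j\xi_jf_u(z_j)-2\lambda\|u\|^2\Bigr\}\Bigr)\\
&\le\Ex\exp\Bigl(s\sup_u\Bigl\{\frac{4\sigma}n\langle u,V\rangle-2\lambda\|u\|^2\Bigr\}\Bigr)\\
&=\Ex\exp\Bigl(\frac{\|V\|^2}{4n\kappa^2}\Bigr)\le\sqrt2 .
\end{align*}
All these suprema are finite because $|f_u|\le\sigma\kappa\|u\|$. The first line follows from \eqref{eq:offset} and Jensen's inequality. The signs may be inserted because exchanging $z_j$ with $z_j'$ preserves the joint law; this does not require different indices to have the same law. In the second line we write the preceding expression in braces as the average of
\[
\frac4n\sum_j\xi_jf_u(z_j')-2\lambda\|u\|^2
\quad\text{and}\quad
-\frac4n\sum_j\xi_jf_u(z_j)-2\lambda\|u\|^2 .
\]
These two processes have the same law, and $\exp(s\sup(\cdot))$ is convex. The third line is Lemma~\ref{lem:contraction}, applied conditionally on the sample. It applies because $f_0=0$ and $|f_u(z_j)-f_v(z_j)|\le\sigma|u(x_j)-v(x_j)|$. In the last line, completing the square gives the supremum $2\sigma^2\|V\|^2/(\lambda n^2)$, and Lemma~\ref{lem:square} gives the bound.

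\smallskip
\emph{The tail bound.} Write $L=\ln(1/\delta)$, $a=\omega(h_\lambda)r$, and $b=\gamma(4L+2)$. With $q=4\gamma$, we have shown that
\[
\Ex e^{(W-b)/q}\le\sqrt2\,e^{-L-1/2}\le\delta .
\]
If $\omega(h_\lambda)=0$, then $U=0$ and Markov's inequality finishes the proof. Otherwise put $p=\omega(h_\lambda)/\sqrt{8nL}$. Since $h_\lambda$ does not depend on $D$, \eqref{eq:hoeffding} gives $\Ex e^{(U-a)/p}\le e^{L-2L}=\delta$. By Markov's inequality and convexity of the exponential,
\[
\mathbb P[U+W>a+b]\le\Ex e^{(U+W-a-b)/(p+q)}
\le\frac{p\,\Ex e^{(U-a)/p}+q\,\Ex e^{(W-b)/q}}{p+q}\le\delta .
\]
As $\omega(h_\lambda)=E\beta(h_\lambda)$, this is \eqref{eq:L2}.
\end{proof}

\noindent\textbf{Remarks}. (a) By \eqref{eq:S2}, the first term of \eqref{eq:L2} is at most $Mr$, which is Hoeffding's bound for one fixed hypothesis. In the example of Theorem~\ref{thm:false} we have $\beta(h_\lambda)=\beta^*$ and $\gamma=1/n$, so the same limit shows that the coefficient $E$ cannot be lowered.

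(b) The term $\sigma^2\kappa^2/(\lambda E)$ in \eqref{eq:S2} is attained for every $N$. Take the hinge cost $\max\{1-yt,0\}$ with $\mathcal Y=\{-1,1\}$, and let $k\equiv1$ and $\lambda\ge1/2$. If all observed labels are $1$, then $\hat h=1/(2\lambda)$. Thus $\beta(\hat h)=1/(\lambda E)$, while $\beta(0)=0$.

(c) An additive term of order $\gamma$ is necessary. Take the hinge cost, $k(x,x')=\mathbf 1\{x=x'\}$, and $\lambda\ge1/(2n)$. Let $P_i$ be uniform on $A_i\times\{-1,1\}$, where the $A_i$ are disjoint sets of size $m$. Then $R\ge1=R(0)$, so $h_\lambda=0$ and $\beta(h_\lambda)=0$. The inputs are all distinct with probability tending to one as $m\to\infty$. On that event, $\hat h(x_j)=y_j/(2\lambda n)$ and $\hat h$ vanishes elsewhere. Hence $\epsilon_S(\hat h)=1/(2\lambda n)=\gamma/4$.

\subsection{Application}

Consider predictors $h_\theta(x)=\langle\theta,\phi(x)\rangle$, where the feature map $\phi$ is fixed and $\|\phi(x)\|_2\le1$. Train them with labels in $\{-1,1\}$, the hinge cost, and the penalty $\lambda\|\theta\|_2^2$. This is SRM for the kernel $\langle\phi(x),\phi(x')\rangle$, with $\sigma=\kappa=1$. Assumption~\eqref{eq:local} holds with $M=1+1/(2\lambda)$.

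Here $\ell\ge0$ and $\ell(0,\cdot)=1$. For $h\in\{\hat h,h_\lambda\}$, Lemma~\ref{lem:growth} gives $2\lambda\|h\|^2\le1$, and so $\omega(h)\le2\|h\|\le\sqrt{2/\lambda}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:shift}, with probability at least $1-\delta$,
\[
\epsilon_S(\hat h)\le\sqrt{\frac{\ln(1/\delta)}{\lambda EN}}+\frac{8\ln(1/\delta)+4}{\lambda EN},
\qquad
\epsilon_T(\hat h)\le\epsilon_S(\hat h)+\frac{2\rho}{\sqrt\lambda\,EE_t}.
\]
In this case a large value of $\lambda EN$ does make the source gap small, as \citet{zheng} suggests, although at a slower rate than claimed.

\subsection{Discussion}

\noindent\textbf{Stability}. By \eqref{eq:osc}, error stability is the range of one loss function divided by $E$. It does not depend on $N$, and it does not describe how the hypothesis was selected. In the proof of the first theorem of \citet{zheng}, the deviation $\varepsilon$ is replaced by $EN\varepsilon$ in the exponent of McDiarmid's inequality but not in the event. The resulting bound is then used for a hypothesis that depends on the data. In our proof, \eqref{eq:hoeffding} repairs the first step, and the estimate for $W$ accounts for the dependence.

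\medskip
\noindent\textbf{$\beta^*$-stability}. The original argument passes from an inequality for unregularized risks at a most stable hypothesis $h^*$ to the same inequality for regularized risks. The definition of $h^*$ does not involve the penalty and does not justify this step. Its consequence $\|\hat h-h^*\|\le\sigma\kappa/(\lambda n)$ fails in Theorem~\ref{thm:false2}, where $h^*\equiv1$ and the distance is at least $1/2$.

\medskip
\noindent\textbf{Previous works}. For identically distributed data, Theorems~12 and~22 of \citet{be} give $\epsilon_S(\hat h)\le\gamma/2+(n\gamma+M)r$. Their proof is also short, but its stability term has order $\gamma\sqrt n$ at fixed confidence, against order $\gamma$ in \eqref{eq:L2}. \citet[Corollary~1]{nn1} obtain the order of \eqref{eq:L2}, with $M$ in place of $E\beta(h_\lambda)$, for all uniformly stable algorithms. That result is much more general. Its proof needs a moment inequality on the discrete cube and a transfer to product spaces, both of which the kernel structure lets us avoid.

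The closest earlier result for this structure is due to \citet{sss}. They compare with the population minimizer and bound the excess regularized risk at rate $1/(\lambda n)$ by a localized Rademacher argument. Combining strong convexity with symmetrization and contraction inside an exponential moment is the method of \citet{lr}. Suprema with a negative quadratic term, as in \eqref{eq:offset}, are studied by \citet{lrs}. The proof of Theorem~\ref{thm:main} applies these ideas to the risk gap of SRM, and we do not claim them as new.

\medskip
\noindent\textbf{Limitations}. Theorem~\ref{thm:main} is a replacement for \eqref{eq:S}--\eqref{eq:G} and does not imply them. It uses convexity and a kernel chosen independently of the sample, so it does not cover networks whose features are trained on $D$. The term involving $\rho$ does not decrease with $N$.

\section{Related Works}

\noindent\textbf{Empirical Methods}: Many DG algorithms look for representations or predictors that are invariant across the sources \citep{muandet,irm}. The estimator studied here simply pools the sources, and our results make no claim about those algorithms.

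\medskip
\noindent\textbf{Theoretical Methods}: \citet{bendavid} bound target risk in terms of source risk and a divergence between domains. \citet{shui} give bounds of this kind with the Jensen--Shannon divergence, and Lemma~\ref{lem:shift} is a standard estimate of the same type. High-probability bounds for uniformly stable algorithms were sharpened by \citet{fv} and \citet{bkz}. The remaining factor $\log n$ was removed by \citet{nn1,nn2}.

\section{Conclusion}

The main theorem of \citet{zheng} holds for one source domain and is false for every larger number of domains. Under its assumptions, the optimal correction to the sampling term is a factor $E$. For losses that depend on the hypothesis, the source gap of SRM is at most Hoeffding's bound for the population minimizer plus a term of order $\sigma^2\kappa^2\ln(e/\delta)/(\lambda EN)$. Neither term can be omitted.

\appendix
\section{}

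The four lemmas below are standard. We prove them to keep the argument self-contained.

\subsection{Lemmas}

\begin{lemma}[Quadratic Growth]\label{lem:growth}
Let $J:\Hc\to\mathbb R$ be convex and $\sigma\kappa$-Lipschitz, as $R$ and $\hat R$ are. Then $F=J+\lambda\|\cdot\|^2$ has a unique minimizer $m$, and
\[
F(h)-F(m)\ge\lambda\|h-m\|^2\qquad\text{for all }h\in\Hc .
\]
Moreover, $2\lambda\|m\|^2\le J(0)-J(m)$ and $\|m\|\le\sigma\kappa/(2\lambda)$.
\end{lemma}

\begin{proof}
The function $F$ is continuous and bounded below. For $t\in[0,1]$,
\[
F((1-t)h'+th)\le(1-t)F(h')+tF(h)-\lambda t(1-t)\|h-h'\|^2 .
\]
With $t=1/2$, this shows that every minimizing sequence is Cauchy, so a minimizer $m$ exists. Now take $h'=m$, bound the left side below by $F(m)$, rearrange, divide by $t$, and let $t\downarrow0$. This gives the growth inequality, and hence uniqueness. At $h=0$ it reads $2\lambda\|m\|^2\le J(0)-J(m)$, and the right side is at most $\sigma\kappa\|m\|$.
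\end{proof}

\begin{lemma}[Contraction, after \citealp{lt}]\label{lem:contraction}
Let $A,a_1,\dots,a_n,b_1,\dots,b_n$ be real functions on a set, with $|a_j(u)|\le|b_j(u)|$ and $|a_j(u)-a_j(v)|\le|b_j(u)-b_j(v)|$ for all $j,u,v$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Then
\[
\Ex\exp\sup_u\Bigl\{A(u)+\sum_j\xi_ja_j(u)\Bigr\}
\le\Ex\exp\sup_u\Bigl\{A(u)+\sum_j\xi_jb_j(u)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Replace one $a_j$ at a time, conditioning on the other signs and absorbing their terms into $A$. It thus suffices to treat $n=1$, with a finite right side. The two numbers $\sup(A+a_1)$ and $\sup(A-a_1)$ have maximum and sum
\[
\mu=\sup_u\{A(u)+|a_1(u)|\},\qquad
\tau=\sup_{u,v}\{A(u)+A(v)+|a_1(u)-a_1(v)|\}.
\]
Neither decreases when $a_1$ is replaced by $b_1$. The expectation equals $\frac12(e^\mu+e^{\tau-\mu})$. This expression increases with $\mu$ on $\mu\ge\tau/2$, and it increases with $\tau$. Raise $\mu$ first and then $\tau$.
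\end{proof}

\begin{lemma}[Gaussian Linearization]\label{lem:square}
Let $\phi_1,\dots,\phi_n\in\Hc$ have norm at most $\kappa$, and let $V=\sum_j\xi_j\phi_j$ with independent uniform signs $\xi_j$. Then $\Ex\exp(\|V\|^2/(4n\kappa^2))\le\sqrt2$.
\end{lemma}

\begin{proof}
Put $\theta=1/(4n\kappa^2)$, and let $g$ be a standard Gaussian vector in the span of the $\phi_j$, independent of the signs. Using $\cosh t\le e^{t^2/2}$ and then convexity,
\[
\Ex e^{\theta\|V\|^2}=\Ex e^{\sqrt{2\theta}\langle g,V\rangle}
\le\Ex e^{\theta\sum_j\langle g,\phi_j\rangle^2}
\le\frac1n\sum_j\Ex e^{n\theta\langle g,\phi_j\rangle^2}
=\frac1n\sum_j\Bigl(1-\frac{\|\phi_j\|^2}{2\kappa^2}\Bigr)^{-1/2}\le\sqrt2 .\qedhere
\]
\end{proof}

\begin{lemma}[Change of Domain]\label{lem:shift}
Every $h\in\Hc$ with $\omega(h)<\infty$ satisfies $R_T(h)-R(h)\le\sqrt2\,\omega(h)\rho/(EE_t)$. If $\omega(h)\le M$, this is at most $C\rho/2$.
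\end{lemma}

\begin{proof}
Let $d(P,Q)=\sup_B|P(B)-Q(B)|$, where $B$ ranges over measurable sets. Pinsker's inequality states that $KL(P\|Q)\ge2d(P,Q)^2$. Both $P$ and $Q$ are at distance $d(P,Q)/2$ from $S=(P+Q)/2$, so
\[
JS(Q\|P)=\tfrac12KL(P\|S)+\tfrac12KL(Q\|S)\ge\tfrac12d(P,Q)^2 .
\]
Hence $\Ex_Q\ell(h,\cdot)-\Ex_P\ell(h,\cdot)\le\omega(h)\,d(P,Q)\le\omega(h)\sqrt{2JS(Q\|P)}$. Average this over the $EE_t$ pairs $(P_i,Q_t)$.
\end{proof}

\end{document}
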